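# The Integrality Gap of the Cut-Set Formulation for Single-Commodity Robust Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-commodity robust network design (sRND) on an undirected graph with non-negative costs and $t$ terminals. The uncertainty set is a finite list of integral scenarios or a polytope with integral vertices. Cacchiani, Jünger, Liers, Lodi and Schmidt showed that the cut-set inequalities describe the feasible fractional capacities. We prove that the worst-case integrality gap of this description is $\Theta(\sqrt{\log t/\log\log t})$. The upper bound comes from a deterministic polynomial-time rounding procedure that never inspects the scenarios. For finite lists it gives an $O(\sqrt{\log t/\log\log t})$-approximation, improving on the ratio $O(\log t)$ from tree embeddings, and a constant ratio on graphs that exclude a fixed minor. The lower bound holds for Hose polytopes with the interval $[-1,1]$ at each terminal, on graphs with many more nodes than terminals. For Hose polytopes with symmetric integral intervals, where separation is NP-hard, we give a polynomial-time $O(\sqrt{\log t})$-approximation.

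## 1 Introduction

An instance of the sRND problem consists of a connected undirected graph $G=(V,E)$, a cost $c_e\ge0$ per unit of capacity on each edge, and a set $\mathfrak D\subseteq\mathbb R^V$ of supply and demand vectors, called scenarios. We must buy integral capacities of minimum cost under which every scenario can be routed as a single-commodity flow. The flow may depend on the scenario. The model was proposed by Buchheim, Liers and Sanità [7] and suits networks in which any source can serve any client.

Cacchiani, Jünger, Liers, Lodi and Schmidt [8] solve the problem by branch-and-cut on the formulation

$$\min\Big\{c^Tu \;\Big|\; u(\delta(S))\ge R_S:=\max_{b\in\mathfrak D}|b(S)|\ \text{ for all }S\subseteq V,\quad u\in\mathbb Z^E_{\ge0}\Big\}.\tag{IP-CS}$$

They prove that its linear relaxation describes the feasible fractional capacities exactly [8, Theorem 2]. They also prove that separation is polynomial for a finite scenario list [8, Theorem 7] and NP-hard for a Hose polytope [8, Theorem 11]. These theorems concern fractional capacities and do not bound the distance to the integral optimum.

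The best general guarantee for the integral problem that we know from the literature is $O(\log t)$ for $t$ terminals, obtained from the tree embeddings of Fakcharoenphol, Rao and Talwar [15]. Oriolo, Sanità and Zenklusen [25] record this bound for a single-sink special case and obtain a constant ratio on rings. For that special case, Guruganesh, Iglesias, Ravi and Sanità [17] give a $3/2$-approximation with two scenarios and report no integrality gap above 2. The multi-commodity problem with polyhedral demands has no constant-factor approximation unless P = NP, as shown by Al-Najjar, Ben-Ameur and Leguay [2].

A related line of work removes non-terminals from a fractional network. It includes 0-extension [9, 14] and the vertex sparsifiers of Moitra [21], which Makarychev and Makarychev [19] connected to Lipschitz extension into $\ell_1$. Recent preprints solve Ball's extension problem for this target [22, 24]. Together with [10, 19], this gives cut sparsifiers of quality $O(\sqrt{\log t})$. These results do not produce integral capacities.

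**Our contribution.** Let $\alpha(t)=\sqrt{\ln t/\ln\ln t}$ for $t\ge16$, and let $\alpha(t)=\alpha(16)$ for smaller $t$. For integral scenarios we prove the following.

- Every feasible fractional vector can be rounded at a loss of $O(\alpha(t))$, however many scenarios there are (Theorem 1). Thus the cut-set inequalities also describe the integer hull, up to a dilation by this factor (Corollary 7).
- The factor is best possible as a function of $t$, for finite lists and for Hose polytopes (Theorem 11).
- With a finite list, sRND has a deterministic $O(\alpha(t))$-approximation. The ratio is constant if $G$ excludes a fixed minor or if every non-trivial cut has a positive requirement (Theorem 9).
- With symmetric Hose intervals, sRND has an $O(\sqrt{\log t})$-approximation (Theorem 12). This class contains the instances used in the hardness proof of [8].

The rounding rests on two steps that each lose only a constant. The first splits the terminals into groups that need not share capacity. The second rounds any capacity vector at the additional price of a spanning tree. Between them we remove the non-terminals. That step belongs to the line of work just described and is only a tool here; we prove it in full in the form that we need. The lower bound is an integrality gap and not a hardness result, and we do not claim that it is tight as a function of $|V|$.

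**General notation and problem definition.** The entries of each scenario sum to zero. Throughout, $\mathfrak D$ is *integral*: it is a finite set of integral vectors or the convex hull of such a set. Without this assumption, scaling down a single demand makes the gap unbounded. The *terminals* are the nodes at which some scenario is non-zero. We write IP and LP for the optimum values of (IP-CS) and its relaxation. The Hose polytope of [8] is

$$\{b\in\mathbb R^V\mid b^{min}\le b\le b^{max},\ b(V)=0\}.$$

It is integral when its bounds are.

Edges of cost zero can be given a sufficiently large capacity and contracted. We therefore assume that the shortest-path distance $d$ is a metric. A *capacity vector* $x$ is a non-negative vector on pairs of nodes, with cost $d(x)=\sum_{\{v,v'\}}d(v,v')x_{vv'}$. We write $x(X:Y)$ for the capacity between disjoint sets $X$ and $Y$.

We say that $x$ *carries* $b$ if $x(\delta(X))\ge|b(X)|$ for all $X\subseteq V$. By [8, Theorem 2], this means that a $b$-flow exists. We say that $x$ *dominates* $y$ if $x(\delta(X))\ge y(\delta(X))$ for all $X$. Moving the capacity of a pair onto a walk between its ends gives a dominating vector. In particular, an integral vector $z$ on pairs can be installed along shortest paths of $G$ at cost $d(z)$.

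For $P\subseteq V$, the vector $b|_P$ agrees with $b$ on $P$ and is zero elsewhere, and $\operatorname{mst}(P)$ is the cost of a minimum spanning tree of $(P,d)$.

**Organisation of the article.** Section 2 proves the rounding theorem, which applies to both kinds of uncertainty sets. Section 3 treats finite lists. Section 4 contains the lower bound and the algorithm for symmetric Hose polytopes.

## 2 Rounding the Cut-Set Relaxation

**Theorem 1.** *There is a deterministic polynomial-time algorithm that takes $G$, rational costs $c\ge0$, a set $T$ of $t$ nodes and a rational vector $u\in\mathbb R_{\ge0}^E$, and returns $z\in\mathbb Z_{\ge0}^E$ such that*

1. *$c^Tz\le O(\alpha(t))\,c^Tu$, and*
2. *$z$ carries every integral vector that is supported on $T$ and carried by $u$.*

We use two known deterministic polynomial-time algorithms.

**(F1)** *Steiner forests* [1, 16]. Given node sets $Q_1,\dots,Q_k$, one can find a forest in which each $Q_i$ is connected. Its cost is at most $2d(x)$ for every $x\ge0$ such that $x(\delta(X))\ge1$ whenever $X$ splits some $Q_i$.

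**(F2)** *Sparsification* [5]. Given a capacity vector $y$ on $n$ nodes, one can find a capacity vector $\hat y$ with $O(n)$ non-zero entries, all in the support of $y$, such that $y(\delta(X))\le\hat y(\delta(X))\le2y(\delta(X))$ for all $X$.

### 2.1 Splitting the Terminals into Independent Groups

A tree on all terminals can be much more expensive than $u$, so we must work with a forest. Its components may share capacity in $u$. The next lemma shows that giving up this sharing costs only a constant factor.

**Lemma 2.** *In polynomial time one can find a partition $T_1,\dots,T_k$ of $T$ and capacity vectors $u^1,\dots,u^k$ with*

$$\sum_ju^j\le4u\qquad\text{and}\qquad\sum_j\operatorname{mst}(T_j)\le80\,d(u),$$

*such that $u^j$ carries $b|_{T_j}$ for every integral $b$ that is supported on $T$ and carried by $u$.*

*Proof.* Let $\mathfrak B$ be the set of these vectors $b$. We maintain a set $T'\subseteq T$ and a vector $w\le u$ that carries $b|_{T'}$ for all $b\in\mathfrak B$. Initially $T'=T$ and $w=u$. While $T'\ne\emptyset$, we perform the following round.

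*Choosing a set.* Let $W$ be inclusion-minimal subject to $W\cap T'\neq\emptyset$ and $\eta:=w(\delta(W))<1/10$. To find it, start from $W=V$ and shrink it while possible, using minimum cuts between a node $a\in W\cap T'$ and a set $(V\setminus W)\cup\{v\}$ with $v\in W\setminus\{a\}$. Put $Q=W\cap T'$, fix $s\in Q$, and let $y_v=w(\{v\}:V\setminus W)$ for $v\in W$.

By minimality, $w(\delta(X))\ge\eta$ whenever $s\in X\subseteq W$. Hence a maximum flow from $s$ to $V\setminus W$ saturates $\delta(W)$. So there is a flow $f$ inside $W$ that respects $w$ and sends $y_v$ units from $s$ to each $v$. Write $f(v,v')=-f(v',v)$. Among all such flows, choose one that minimizes

$$\sum_e\max\{0,\ |f_e|-w_e/2\}.\tag{1}$$

*Locating the heavily used edges.* Form a digraph on $W$ with an arc $(v,v')$ whenever $f(v,v')<w_{vv'}/2$. Order its strong components $Z_1,Z_2,\dots$ so that no arc leaves any prefix $X_i=Z_1\cup\dots\cup Z_i$. Every edge from $X_i$ to $W\setminus X_i$ is then at least half full in the outward direction. The net flow out of $X_i$ is at most $\eta$, so $w(X_i:W\setminus X_i)\le2\eta$. Therefore

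$$w(\delta(Z_i))\le2\eta+2\eta+\eta<\tfrac12.\tag{2}$$

Inside a strong component we have $|f_e|\le w_e/2$. Indeed, suppose that $f(v,v')>w_{vv'}/2$ with $v,v'$ in the same component. Moving a little of this flow onto a directed path from $v$ to $v'$ preserves feasibility and decreases (1), a contradiction.

*Serving $Q$.* Let $g$ equal $2w$ on pairs inside a strong component and zero elsewhere. Let $b\in\mathfrak B$ and $X\subseteq V$. By (2), the integer $|b|_Q(X\cap Z_i)|$ is less than $w(X\cap Z_i:Z_i\setminus X)+1/2$. It is therefore at most $2w(X\cap Z_i:Z_i\setminus X)$. Summing over $i$ shows that $g$ carries $b|_Q$. In particular, $b(Q)=0$.

*Updating.* Let $w'$ equal $|f|$ inside $W$ and $w$ elsewhere. Then $w'\le w$ and

$$g\le4(w-w').\tag{3}$$

If $s\notin X$, the flow $f$ shows that $w'(X\cap W:W\setminus X)\ge y(X\cap W)\ge w(X\cap W:X\setminus W)$. Consequently,

$$w'(\delta(X))\ge w(\delta(X\setminus W))\ge\big|b|_{T'\setminus Q}(X)\big|.$$

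Since $b(T'\setminus Q)=0$, the case $s\in X$ follows by taking complements. We may thus continue with $w'$ and $T'\setminus Q$.

There are at most $t$ rounds. Minimizing (1) is a minimum-cost flow problem with breakpoints at $\pm w_e/2$. So $f$ can be chosen such that the common denominator of the capacities at most doubles in each round, and the procedure is polynomial. By (3), the vectors $g$ of all rounds sum to at most $4u$.

*Forming the groups.* Suppose that $X$ splits the set $Q$ of some round. Minimality of $W$ gives

$$\tfrac2{10}\le w(\delta(W\cap X))+w(\delta(W\setminus X))\le\eta+2u(\delta(X)),$$

so $u(\delta(X))\ge1/20$. By (F1) we obtain a forest of cost at most $40d(u)$ in which every set $Q$ is connected. Let the $T_j$ be the non-empty terminal sets of its components, and let $u^j$ be the sum of the vectors $g$ with $Q\subseteq T_j$. Shortcutting a tour of each component bounds $\sum_j\operatorname{mst}(T_j)$ by twice the cost of the forest. □

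### 2.2 Rounding at the Price of a Spanning Tree

Fix $P\subseteq V$ with $|P|\ge2$. We build a cheap backbone on $P$ and a set of hubs for each length scale. Every pair will have a short route in the backbone or have both ends near hubs. Charging the hubs to a potential that decreases from scale to scale is inspired by the analysis of light spanners [6].

Let $r_0$ be the smallest distance in $P$ and put $r_i=2^ir_0$. A pair has *level* $i$ if its distance lies in $(r_i/2,r_i]$. The number of levels is polynomial in the input size. Let $H_0$ be a minimum spanning tree of $P$. For $i=0,1,\dots$, do the following.

1. Call a pair of level $i$ *bad* if its distance in $H_i$ exceeds $16r_i$.
2. Among the ends of bad pairs, choose a maximal set $N_i$ of *hubs* whose mutual distances in $H_i$ exceed $16r_i$.
3. For each $a\in N_i$, add one bad pair $\{a,\bar a\}$ as an edge. Call the resulting graph $H_{i+1}$.

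Let $H$ be the final graph.

**Lemma 3.** *We have $\sum_ir_i|N_i|\le9\operatorname{mst}(P)$. In particular, $H$ has length at most $10\operatorname{mst}(P)$.*

*Proof.* View graphs and trees as metric spaces in which each edge is an interval. Let $\Psi(H',s)$ be the infimum of the lengths of finite trees $Y$ that have a 1-Lipschitz map into $H'$ whose image is within distance $s$ of every node of $P$. A single point counts as a tree. The value $\Psi(H',s)$ does not increase when $s$ grows or edges are added, and $\Psi(H_0,0)\le\operatorname{mst}(P)$. Writing $r=r_i$, we claim that

$$\Psi(H_{i+1},8r)\le\Psi(H_i,r)-r|N_i|/3.\tag{4}$$

With $\Psi_i=\Psi(H_i,r_i)$, this gives $r_i|N_i|\le3(\Psi_i-\Psi_{i+3})$, and the lemma follows by summation.

To prove (4), assume $N_i\ne\emptyset$ and let $Y$ be admissible for $\Psi(H_i,r)$. Root $Y$ anywhere. Let $Y'$ consist of the root and all points that have a descendant at distance at least $r$. This is a subtree, and every point of $Y$ is within distance $r$ of it. Let $\ell$ be the number of its non-root leaves. A path of length $r$ was removed below each of them, and these paths are disjoint. So $Y'$ is shorter than $Y$ by at least $\ell r$.

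For each hub $a$, choose points $a',\bar a'\in Y'$ whose images are within $2r$ of $a$ and $\bar a$, respectively. Let $B_a$ be the closed ball of radius $6r$ around $a'$ in $Y'$. Because the map is 1-Lipschitz, these balls are disjoint and $\bar a'\notin B_a$. In particular, $Y'$ is not a single point, so at most $2\ell$ of its points have degree other than two. Hence for at least $|N_i|-2\ell$ hubs, $B_a$ is a path with midpoint $a'$ all of whose points have degree two.

Draw an arc from such a hub $a$ to another such hub $a_1$ if $\bar a'\in B_{a_1}$. All out-degrees are at most one, so this graph is 3-colourable. Choose an independent set of at least $(|N_i|-2\ell)/3$ hubs.

For each chosen hub $a$ in turn, attach a new segment of length $5r$ between $a'$ and $\bar a'$. The map extends to this segment in $H_{i+1}$ by way of the edge $\{a,\bar a\}$. The segment creates one cycle, which contains one half of $B_a$. Delete the interior of that half. We obtain a tree that is shorter by $r$. By independence, the operation attaches nothing to the other chosen balls and deletes no point that is needed later.

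Each deleted point was within $6r$ of a surviving point $a'$. So the final tree is admissible for $\Psi(H_{i+1},8r)$. The total saving is at least $\ell r+(|N_i|-2\ell)r/3\ge r|N_i|/3$. □

**Theorem 4.** *Given a rational capacity vector $x$ on the pairs of $P$, one can find in polynomial time an integral vector $z$ on these pairs that dominates $x$ and satisfies $d(z)=O(d(x)+\operatorname{mst}(P))$.*

*Proof.* Consider a pair $\{a,b\}$ of level $i$. If it is not bad, move its capacity to a path in $H$ of length at most $16r_i$. If it is bad, maximality of $N_i$ gives hubs $a^*,b^*\in N_i$ within $H$-distance $16r_i$ of $a$ and $b$. Move its capacity to the walk that follows $H$ from $a$ to $a^*$, uses the pair $\{a^*,b^*\}$ if $a^*\neq b^*$, and follows $H$ to $b$.

The capacity placed on the paths in $H$ costs at most $64d(x)$. Rounding it up adds at most $10\operatorname{mst}(P)$.

Let $y^i$ be the capacity placed on hub pairs at level $i$. These pairs have length at most $33r_i$, and $\sum_ir_i\|y^i\|_1\le2d(x)$. Apply (F2) to $y^i$ on $N_i$. Summing over singleton cuts shows that $\|\hat y^i\|_1\le2\|y^i\|_1$. The vector $\lceil\hat y^i\rceil$ therefore dominates $y^i$ and costs at most

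$$33r_i\big(2\|y^i\|_1+O(|N_i|)\big).$$

Sum over $i$ and use Lemma 3. □

### 2.3 Removing the Non-Terminals

Fix a non-empty set $P\subseteq V$ with $|P|\le t$, where $t\ge16$. For each node $v$, let $\pi(v)$ be a nearest node of $P$. We first separate the length scales by random thresholds, as in [9, 14].

A *cell* is a non-zero capacity vector that consists of a connected graph on a set $U\subseteq V\setminus P$, with capacities $u_e>0$, and of capacities $y_v\ge0$ on the pairs $\{v,\pi(v)\}$ for $v\in U$. With $r=\max_{v\in U}d(v,P)$, we require that $d(v,P)\ge r/2$ on $U$ and that all edges inside $U$ have length at most $r$.

**Lemma 5.** *Given a capacity vector $u$, one can find in polynomial time a dominating vector of cost at most $13d(u)$ that is the sum of a vector on the pairs of $P$ and of cells with disjoint sets $U$.*

*Proof.* Choose $\theta\in[0,1)$ uniformly, and put $v\notin P$ into layer $\lfloor\theta+\log_2d(v,P)\rfloor$. Consider a pair $\{v,v'\}$ with $A:=d(v',P)\ge d(v,P)$. If $d(v,v')\ge A/2$, or if its ends lie in different layers, move its capacity to the walk $v,\pi(v),\pi(v'),v'$. The first case includes all pairs that meet $P$.

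The move adds at most $4A$ to the length of the pair. In the first case this is at most $8d(v,v')$. Otherwise $d(v,P)>A/2$, and the ends lie in different layers with probability at most $\log_2(A/d(v,P))\le3d(v,v')/A$. The expected total cost is thus at most $13d(u)$.

There are at most $|V|+1$ different layerings, and we take the best one. The components of the unmoved edges on $V\setminus P$ give the cells. □

To remove a cell, we let the labels $\pi(v)$ diffuse through it. Smoothing a cut and thresholding the result is an idea used in surface-area testing [23], and nonlinear smoothing of cuts also underlies [11, 24]. Bounding displacement by entropy growth is familiar from random walks [13]. Averaging over about $\log\log t$ scales comes from [14].

**Lemma 6.** *Given a capacity vector $u$, one can find in polynomial time a vector $x$ on the pairs of $P$ with $d(x)=O(\alpha(t))\,d(u)$ that carries every vector supported on $P$ and carried by $u$.*

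*Proof.* For each cell we construct a vector $x$ on $P$ that costs $O(\alpha(t))$ times as much as the cell and has the following property:

$(*)$ For every $S\subseteq P$ there is $X\subseteq U$ such that the capacity of the cell across $\delta(S\cup X)$ is at most $x(\delta(S))$.

This suffices. Add these vectors to the part that Lemma 5 already places on $P$. Since the cells are disjoint, the capacity of the sum across $S$ is at least $u(\delta(S'))$ for some $S'$ with $S'\cap P=S$.

*Construction.* Fix a cell. Put $J=\lceil\frac12\log_2\ln t\rceil$ and $\varepsilon_j=2^{j-J}r$ for $j=1,\dots,J$. Subdivide each edge inside $U$ into $2^J$ equal pieces that keep its capacity. Each piece $e$ has length $\ell_e\le\varepsilon_1$. A new node gets $y_v=0$ and inherits $\pi(v)$ from one end of its edge. For $a\in\pi(U)$, extend $d_a(v)=d(v,a)$ linearly along the subdivided edges. Writing $\nabla_e$ for the difference across $e$, we have

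$$|\nabla_ed_a|\le\ell_e,\qquad d(\pi(v),a)\le d_a(v)+2r,\qquad d_{\pi(v)}(v)\le2r.\tag{5}$$

Give each node the mass $\mu_v=ry_v+\sum_{e\ni v}u_e\ell_e>0$. The total mass $M$ is at most twice the cost of the cell. Define

$$\langle f,g\rangle=\sum_v\mu_vf_vg_v,\qquad\mathcal E(f,g)=\sum_e\frac{u_e}{\ell_e}\nabla_ef\,\nabla_eg,$$

and let $L$ be the self-adjoint positive semidefinite operator with $\langle Lf,g\rangle=\mathcal E(f,g)$. As the graph is connected, $(I+\varepsilon^2L)^{-1}$ is a stochastic matrix with positive entries. For $a\in\pi(U)$, put

$$p_a^0=\mathbf 1_{\pi^{-1}(a)},\qquad p_a^j=(I+\varepsilon_j^2L)^{-1}p_a^{j-1}.$$

Each $p^j(v)=(p_a^j(v))_a$ is a probability vector. Define $x^j$ by placing capacity $21\mu_vp_a^j(v)/\varepsilon_j$ on $\{\pi(v),a\}$ for every $v$ and every $a\ne\pi(v)$. We output the cheapest of $x^1,\dots,x^J$. This only requires solving rational linear systems of polynomial size.

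*Every $x^j$ satisfies $(*)$.* Write $\varepsilon=\varepsilon_j$, and let $f=\sum_{a\in S\cap\pi(U)}p_a^0$ and $h=\sum_{a\in S\cap\pi(U)}p_a^j$. Then $x^j(\delta(S))=21\nu/\varepsilon$, where

$$\nu:=\sum_v\mu_v|h_v-f_v|=2\langle f,f-h\rangle.$$

The last equality holds because $f$ is $\{0,1\}$-valued, $0\le h\le1$ and $\langle1,h\rangle=\langle1,f\rangle$. We have $h=\gamma(L)f$ with $\gamma(\lambda)=\prod_{i\le j}(1+\varepsilon_i^2\lambda)^{-1}$. Since $\varepsilon^2\lambda\gamma(\lambda)^2\le1-\gamma(\lambda)$ for $\lambda\ge0$,

$$\varepsilon^2\mathcal E(h,h)\le\nu/2.\tag{6}$$

Choose $\tau\in[1/3,2/3]$ uniformly and let $X=\{v\mid h_v>\tau\}$. An edge $e=\{v,v'\}$ is cut with probability at most $3|\nabla_eh|$.

- If $|\nabla_eh|\ge1/6$, this is at most $18(\varepsilon/\ell_e)|\nabla_eh|^2$.
- If $|\nabla_eh|<1/6$ and the probability is positive, then $h_v\in[1/6,5/6]$, so $|h_v-f_v|\ge1/6$. Hence
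$$3|\nabla_eh|\le\frac{3\varepsilon}{2\ell_e}|\nabla_eh|^2+\frac{3\ell_e}{2\varepsilon}\le\frac{3\varepsilon}{2\ell_e}|\nabla_eh|^2+\frac{9\ell_e}{\varepsilon}|h_v-f_v|.$$

By (6), the expected capacity of the cut edges is at most $18\varepsilon\mathcal E(h,h)+9\nu/\varepsilon\le18\nu/\varepsilon$. A pair $\{v,\pi(v)\}$ is cut with probability at most $3|h_v-f_v|$, so these pairs contribute at most $3\nu/r\le3\nu/\varepsilon$. Some $\tau$ thus gives a total of at most $21\nu/\varepsilon$. Undoing the subdivision does not increase the cut.

*Some $x^j$ is cheap.* Define the entropy and the displacement

$$\mathrm{Ent}_j=-\sum_{v,a}\mu_vp_a^j(v)\ln p_a^j(v)\in[0,M\ln t],\qquad D_j=\sum_a\langle p_a^j,d_a\rangle.$$

We have $p_a^{j-1}-p_a^j=\varepsilon_j^2Lp_a^j$. Concavity of $-s\ln s$ therefore gives

$$\Delta_j:=\mathrm{Ent}_j-\mathrm{Ent}_{j-1}\ge\varepsilon_j^2\sum_a\mathcal E(p_a^j,\ln p_a^j)\ge\varepsilon_j^2\sum_e\frac{u_e}{\ell_e}\|\nabla_ep^j\|_1^2.$$

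The last step uses $(s-s')(\ln s-\ln s')\ge2(s-s')^2/(s+s')$ and the Cauchy–Schwarz inequality. By (5) and Cauchy–Schwarz again,

$$D_j-D_{j-1}=-\varepsilon_j^2\sum_a\mathcal E(p_a^j,d_a)\le\varepsilon_j^2\sum_eu_e\|\nabla_ep^j\|_1\le\varepsilon_j\sqrt{M\Delta_j}.$$

Also by (5), $D_0\le2rM$ and $d(x^j)\le21(2rM+D_j)/\varepsilon_j$. Since $\sum_jr/\varepsilon_j\le2^J$ and $\sum_{j\ge i}\varepsilon_i/\varepsilon_j\le2$, we obtain

$$\frac1J\sum_jd(x^j)\le\frac{21}J\Big(4M2^J+2\sum_i\sqrt{M\Delta_i}\Big)\le\frac{21M}J\Big(8\sqrt{\ln t}+2\sqrt{J\ln t}\Big)=O(\alpha(t))\,M.\qquad\square$$

### 2.4 The Integrality Gap

*Proof of Theorem 1.* Apply Lemma 2. For a group with one terminal we have $b|_{T_j}=0$, so nothing is needed. For every other group, apply Lemma 6 to $u^j$ with $P=T_j$, and round the result by Theorem 4. This gives an integral vector $z^j$ that carries $b|_{T_j}$ for every $b$ in question. The sum of the $z^j$ carries $b$ and costs

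$$O\Big(\sum_j\big(\alpha(t)d(u^j)+\operatorname{mst}(T_j)\big)\Big)=O(\alpha(t))\,d(u).$$

Install it along shortest paths, and note that $d(u)\le c^Tu$. □

Let $\mathfrak P^f$ be the polyhedron defined by the cut-set and non-negativity inequalities, and let $\mathfrak P$ be its integer hull.

**Corollary 7.** *There is an absolute constant $C$ such that every instance with an integral uncertainty set and $t$ terminals satisfies $\mathrm{IP}\le C\alpha(t)\,\mathrm{LP}$. Moreover,*

$$C\alpha(t)\,\mathfrak P^f\subseteq\mathfrak P\subseteq\mathfrak P^f.$$

*Proof.* A vector that carries a set of scenarios also carries their convex hull, so Theorem 1 gives the first claim. The polyhedron $\mathfrak P$ is rational and closed under increasing coordinates. It is thus defined by inequalities $c^Tu\ge\beta$ with rational $c\ge0$. Apply the first claim to each such $c$. □

Only Lemma 6 loses more than a constant, and in two cases it can be avoided.

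**Corollary 8.** *For integral uncertainty sets, $\mathrm{IP}=O(\mathrm{LP})$ in each of the following cases.*

1. *$R_S>0$ for all $\emptyset\ne S\subsetneq V$.*
2. *$G$ excludes a fixed minor. Here the constant depends on the minor.*

*Proof.* In the first case, a feasible $u$ has capacity at least 1 across every non-trivial cut. By (F1), $\operatorname{mst}(V)\le2d(u)$. Apply Theorem 4 with $P=V$.

In the second case we use a theorem of Călinescu, Karloff and Rabani [9]. If $G$ excludes a fixed minor, then for all capacities $w$ on $E$ and all non-empty $P\subseteq V$ there is a map $\pi:V\to P$ that fixes $P$ and satisfies $\sum w_{vv'}d(\pi(v),\pi(v'))=O(d(w))$. The vectors $u^j$ of Lemma 2 are supported on $E$, so the theorem applies to $w=u^j$ and $P=T_j$. Move the capacity of each edge $\{v,v'\}$ to $\{\pi(v),\pi(v')\}$. The resulting capacity across $S\subseteq T_j$ is $u^j(\delta(\pi^{-1}(S)))\ge|b(S)|$. This vector can therefore replace the one from Lemma 6. □

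## 3 Approximation with a Finite Scenario List

For a finite list, the relaxation of (IP-CS) can be solved in polynomial time, by [8, Theorem 7] or through the flow formulation. The bounds of Section 2 then become approximation guarantees.

**Theorem 9.** *For a finite list of integral scenarios with $t$ terminals, a solution of sRND of cost $O(\alpha(t))\,\mathrm{LP}$ can be found in deterministic polynomial time. In the two cases of Corollary 8, a solution of cost $O(\mathrm{LP})$ can be found in deterministic polynomial time.*

*Proof.* Apply Theorem 1 to an optimum fractional solution. In the first case of Corollary 8, apply Theorem 4 instead. In the second case, compute the groups of Lemma 2. For each $j$, solve the relaxation on the complete graph $(T_j,d)$ with the scenarios $b|_{T_j}$, $b\in\mathfrak D$. By the proof of Corollary 8, its value is $O(d(u^j))$. Round these solutions by Theorem 4 and add them. □

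## 4 Hose Demand Uncertainty

We call a Hose polytope *symmetric* if $b^{max}=-b^{min}=w$ for some $w\in\mathbb Z_{\ge0}^V$. In this case $R_S=\min\{w(S),w(V\setminus S)\}$; see [8, Theorem 10].

### 4.1 A Matching Lower Bound

We construct a network in which a fractional solution benefits from many cycles, while a cheap integral solution contains no cycle of non-terminals. Attaching terminals by long edges goes back to Johnson, Lindenstrauss and Schechtman [18]. The factor $\sqrt K$ below reflects the projection constant of $\ell_1^K$, which is also behind a lower bound in [19].

Let $K$ be a large odd integer. Put $\rho=K^3$ and $I=\{-(\rho-1)/2,\dots,(\rho-1)/2\}$. By Erdős and Sachs [12], there is a $10^4$-regular graph $B=(V_B,E_B)$ of girth greater than $K$ with $n_B\le e^{O(K)}$ nodes. The girth forces $n_B\ge2^{K/2}$. Orient the edges arbitrarily. Below, $\mathbb E$ denotes a uniform average.

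**Lemma 10.** *There are labels $\sigma_e\in I^K$, $e\in E_B$, with the following properties, where $C_1$ is an absolute constant.*

*(a) For all $\xi\in\mathbb R^K$ and $\theta\in\mathbb R^{V_B}$,*
$$\mathbb E_{e=(v,v')}\big|\langle\sigma_e,\xi\rangle+\theta_{v'}-\theta_v\big|\ge\rho\|\xi\|_2/500.$$

*(b) Every path with at most $K$ edges satisfies $\|\sum\pm\sigma_e\|_1\le C_1\rho K^{3/2}$, where the signs record the direction of traversal.*

*Proof.* Choose the labels independently and uniformly.

(a) Fix a unit vector $\xi$. The variable $X_e=\langle\sigma_e,\xi\rangle$ is symmetric and has variance $(\rho^2-1)/12$. Its fourth moment is at most three times the square of its variance. By the Paley–Zygmund inequality, each of the events $X_e\ge\rho/5$ and $X_e\le-\rho/5$ has probability at least $1/24$.

Ordering the nodes by $\theta$ gives an acyclic orientation of $B$, and with it signs $s_e$ such that $s_e(\theta_{v'}-\theta_v)\ge0$. An acyclic orientation is determined by its out-degrees, so at most $(10^4+1)^{n_B}$ sign patterns occur. For a fixed pattern, Chernoff's bound shows that $s_eX_e\ge\rho/5$ on at least $|E_B|/48$ edges, except with probability $e^{-|E_B|/192}$. As $|E_B|=5000n_B$, with probability at least $1-e^{-n_B}$ the average in (a) is at least $\rho/240$ for all $\theta$.

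Take a union bound over a $1/(500\sqrt K)$-net of the unit sphere with $e^{O(K\log K)}$ points. Passing to a nearest net point changes each $X_e$ by at most $\rho/500$. So (a) holds with probability $1-o(1)$.

(b) Fix a path and a vector $\chi\in\{\pm1\}^K$. By Hoeffding's inequality, $\langle\chi,\sum\pm\sigma_e\rangle$ exceeds $C_1\rho K^{3/2}$ with probability at most $e^{-2C_1^2K}$. There are $e^{O(K)}$ choices of the path and of $\chi$, so a large constant $C_1$ suffices. □

**Theorem 11.** *For every $t\ge16$ there is an instance with at most $t$ terminals and $\mathrm{IP}\ge\Omega(\alpha(t))\,\mathrm{LP}>0$ whose uncertainty set is the Hose polytope with interval $[-1,1]$ at each terminal and $[0,0]$ elsewhere. The same bound holds for finite lists of integral scenarios.*

*Proof.* The second statement follows by listing the vertices of the polytope. For the first, it suffices to treat $t=K^{6K}$ for large odd $K$, where $\alpha(t)=\Theta(\sqrt K)$.

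*The instance.* Let $m=\rho^2$. The terminal set is $\Gamma=\mathbb Z_m^K$. We first define a graph $G_0$ on $\Gamma\cup(V_B\times\Gamma)$ together with fractional capacities. Here $C_0=2004$, and $\mathbf e_q$ is the $q$-th unit vector.

| Type | Edges, for all $p\in\Gamma$ | Cost | Capacity |
|---|---|---|---|
| inner | $(v,p)$ to $(v',p+\sigma_e)$, for $e=(v,v')\in E_B$ | $1$ | $C_0\rho/\lvert E_B\rvert$ |
| access | $(v,p)$ to $p$, for $v\in V_B$ | $K$ | $C_0\rho/(Kn_B)$ |
| grid | $p$ to $p+\mathbf e_q$, for $q=1,\dots,K$ | $1/\rho$ | $C_0\rho^2/K$ |

The total cost is $3C_0\rho t$.

To obtain $G$, replace the graph of inner edges by a finite covering graph of girth greater than $K\rho t$, with $N$ copies of each node. Join each copy of $(v,p)$ to $p$ by an access edge. Such a cover exists. Indeed, give each node of a graph an additional vector of bits, one bit per edge, and let the traversal of an edge flip its bit. A cycle in this cover projects to a non-backtracking closed walk that uses every edge an even number of times. So the girth at least doubles, and we can repeat the step.

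Divide the inner and access capacities by $N$. This preserves the cost, and any flow between terminals in $G_0$ lifts to $G$ by splitting it equally among the copies. It is thus enough to check fractional feasibility in $G_0$.

*The fractional capacities are feasible.* For $g:\Gamma\to\mathbb R$, write $\|g\|=\mathbb E_p|g(p)|$, $D_sg=g(\cdot+s)-g$ and $\partial_q=D_{\mathbf e_q}$. Consider a node set of $G_0$. Let $f$ be the indicator of its terminal part $S$, and let $\Phi_v$ be its indicator on $\{v\}\times\Gamma$. The capacity of its cut is $C_0\rho tF$, where $F=F_1+F_2+F_3$ and

$$F_1=\mathbb E_{e=(v,v')}\|\Phi_{v'}(\cdot+\sigma_e)-\Phi_v\|,\qquad F_2=\frac1K\mathbb E_v\|\Phi_v-f\|,\qquad F_3=\frac\rho K\sum_q\|\partial_qf\|.$$

Let $\mathcal A$ be the operator that averages over all translations in $\{0,\dots,K^2\rho-1\}^K$. It commutes with translations and does not increase the norm. Telescoping gives $\|\partial_q\mathcal Ag\|\le2\|g\|/(K^2\rho)$, and hence

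$$\|D_s\mathcal Ag\|\le\|g\|/K\qquad\text{for all }s\in I^K.\tag{7}$$

Put $h=\mathcal Af$, $\theta_v=\mathcal A\Phi_v$ and $\xi(p)=(\partial_qh(p))_q$. Then

$$\|f-h\|\le K^2\rho\sum_q\|\partial_qf\|=\rho F_3.\tag{8}$$

For $s\in I^K$, follow a monotone lattice path from $0$ to $s$. This writes $D_sh$ as a sum with $|s_q|$ terms $\operatorname{sign}(s_q)\,\partial_qh(\cdot+s')$ for each $q$, where $s'\in I^K$. Applying (7) to $\partial_qf$ yields

$$\|D_sh-\langle s,\xi\rangle\|\le F_3.\tag{9}$$

For each edge $e=(v,v')$ of $B$ we have

$$\mathcal A\big(\Phi_{v'}(\cdot+\sigma_e)-\Phi_v\big)=\theta_{v'}-\theta_v+D_{\sigma_e}h+D_{\sigma_e}\mathcal A(\Phi_{v'}-f).$$

Each node of $B$ is the head of at most a fraction $2/n_B$ of the edges. So (7) and (9) give

$$\mathbb E_e\|\theta_{v'}-\theta_v+\langle\sigma_e,\xi\rangle\|\le F_1+F_3+2F_2\le2F.$$

Applying Lemma 10(a) at each $p$, we get $\rho\,\mathbb E_p\|\xi(p)\|_2\le1000F$. For uniform $s\in I^K$ we have $\mathbb E_s|\langle s,\xi(p)\rangle|\le\rho\|\xi(p)\|_2$. With (9), this shows that $\mathbb E_s\|D_sh\|\le1001F$.

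If $s,s'\in I^K$ are independent and uniform, then $s+\rho s'$ is uniform on $\Gamma$. The triangle inequality and (8) now give

$$\frac{\min\{|S|,t-|S|\}}t\le\frac{2|S|(t-|S|)}{t^2}=\mathbb E_{s,s'}\|D_{s+\rho s'}f\|\le1001(1+\rho)F+2\rho F\le C_0\rho F.$$

This is the required cut-set inequality. Thus $\mathrm{LP}=O(\rho t)$.

*Integral capacities are expensive.* Let $z$ be integral and feasible in $G$. We show that $c^Tz=\Omega(\rho t\sqrt K)$, and may assume that $c^Tz\le K\rho t$. By the choice of the girth, the inner edges used by $z$ then form a forest on the non-terminals.

Let $|\cdot|_m$ denote the distance to zero in $\mathbb Z_m$. Define $\varphi:\Gamma\to\ell_1^K$ by

$$\varphi_q(p)=\frac{|p_q|_m}{\rho\sqrt K}.$$

Take a tree of the forest, possibly a single node. Attach to each of its nodes a separate leaf at distance $K$, and give this leaf the value of $\varphi$ at the corresponding terminal. A path of length $\ell$ in the tree projects to a non-backtracking walk in $B$. This walk splits into at most $1+\ell/K$ pieces of at most $K$ edges, and each piece is a path because of the girth of $B$. By Lemma 10(b), the values at two leaves at distance $2K+\ell$ differ by at most $C_1(K+\ell)$ in the $\ell_1$ norm.

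Matoušek [20] proved that a Lipschitz map from a subset of a metric tree into a Banach space extends to the whole tree, with its Lipschitz constant increased by at most an absolute factor. Apply this to each tree. It extends $\varphi$ to all nodes so that $\|\nabla_e\varphi\|_1=O(c_e)$ on every inner or access edge used by $z$. On grid edges this bound holds by definition.

Let $\bar a$ be the mean of $|\cdot|_m$ on $\mathbb Z_m$. The vectors $b^q(p)=(|p_q|_m-\bar a)/m$ lie in the Hose polytope, so each has a flow that respects $z$. Multiply its balance equations by $\varphi_q$, and sum over all nodes and all $q$. This gives

$$\sum_q\sum_pb^q(p)\varphi_q(p)\le\sum_ez_e\|\nabla_e\varphi\|_1=O(c^Tz).$$

The variance of $|\cdot|_m$ is $\Theta(m^2)$. The left-hand side is therefore $\Theta(Ktm/(\rho\sqrt K))=\Theta(\rho t\sqrt K)$. □

### 4.2 Approximation for Symmetric Intervals

Theorem 1 needs a feasible fractional vector, and separation is NP-hard already for the intervals $[-1,1]$. For symmetric intervals we can instead apply Theorem 4 to the solution of a semidefinite program in the style of Arora, Rao and Vazirani [4].

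A metric has *negative type* if it is the square of a Euclidean metric. We use the following result of Arora, Lee and Naor [3].

**(F3)** For every $t$-point metric $\kappa$ of negative type and every $\tau>0$, there is a random subset $Z$ with the following property. Whenever $\kappa(i,j)\ge\tau$, with probability $\Omega(1)$ we have both $i\in Z$ and $\kappa(j,Z)\ge\Omega(\tau/\sqrt{\log t})$.

**Theorem 12.** *For a symmetric Hose polytope with integral bounds and $t\ge2$ terminals, a solution of sRND of cost $O(\sqrt{\log t})\,\mathrm{LP}$ can be found in polynomial time.*

*Proof.* Let $T$ be the terminal set. For $f\in\mathbb R^T$, write $q_{ij}=(f_i-f_j)^2$. Minimize $d(x)$ over $x\ge0$ on the pairs of $T$ and $\beta\ge0$ on the triples of distinct terminals, subject to the quadratic form

$$\sum_{i<j}x_{ij}q_{ij}-\sum_{i,j,k}\beta_{ijk}(q_{ij}+q_{jk}-q_{ik})-\frac2{w(T)}\sum_{i<j}w_iw_jq_{ij}$$

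being positive semidefinite. The program is strictly feasible on the orthogonal complement of the constants, and taking traces bounds $\beta$ in terms of $x$. A feasible solution within a factor two of the optimum can thus be found in polynomial time.

Substituting the indicator of $S\subseteq T$ for $f$ gives

$$x(\delta(S))\ge2w(S)w(T\setminus S)/w(T)\ge R_S.$$

So $x$ carries all scenarios. Since $R_S\ge1$ for every non-trivial $S\subseteq T$, (F1) gives $\operatorname{mst}(T)\le2d(x)$. Theorem 4 then rounds $x$ at a constant loss.

It remains to bound the optimum of the program. By semidefinite duality it equals $w(T)\Delta$, where $\Delta$ is the mean of $\kappa(i,j)$ for some pseudometric $\kappa\le d$ of negative type. Here $i$ and $j$ are drawn independently with probabilities proportional to $w$. We claim that for some set $Z$, the function $f=\kappa(\cdot,Z)$ makes the mean of $|f_i-f_j|$ at least $\Omega(\Delta/\sqrt{\log t})$.

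If $\kappa(i,j)\ge\Delta/8$ with probability at least $1/2$, this follows from (F3). Otherwise some ball $Z$ of radius $\Delta/8$ has probability at least $1/2$. By the triangle inequality, the mean distance to its centre is at least $\Delta/2$. So the mean of $f$ is at least $3\Delta/8$, and the mean of $|f_i-f_j|$ is at least $3\Delta/16$. This proves the claim.

The function $f$ is real-valued and 1-Lipschitz for $d$, so it has a 1-Lipschitz extension to $V$. Let $u$ be an optimum fractional solution. Integrating the cut-set inequalities over the level sets of $f$ gives

$$\mathrm{LP}\ge\sum_eu_e|\nabla_ef|\ge\frac1{w(T)}\sum_{i<j}w_iw_j|f_i-f_j|=\Omega\Big(\frac{w(T)\Delta}{\sqrt{\log t}}\Big).\qquad\square$$

By Theorem 11, no guarantee for this class that is measured against the cut-set relaxation and depends only on $t$ can be better by more than a factor $O(\sqrt{\log\log t})$.
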